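# Backward Responsibility in Transition Systems Beyond Simple Lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterexample shows that a system has failed, but not which states are to blame. Backward responsibility answers this question with Shapley values. Baier, Klatt, Klüppelholz, Korn and Lehmann showed that, in the optimistic setting, the responsible states can be found in polynomial time for reachability and Büchi objectives, provided that the counterexample is a simple lasso. We determine how far this proviso can be relaxed.

Let $r$ be the number of distinct transitions of a lasso-shaped counterexample minus the number of its distinct states. For reachability and Büchi objectives, we prove a dichotomy over all recursively enumerable classes of counterexamples that are closed under subdivision. If $r$ is bounded, all optimistic responsibility values are computable in polynomial time. Otherwise, deciding whether a value is positive is W[2]-hard with parameter $r$.

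For parity objectives with colours $1,\dots,d$, let $b$ count the states on the counterexample whose colour is odd and at least 3. We compute the optimistic values of an $n$-state system in time $n^{O(d(r+b+1))}$. The exponent is optimal up to a constant factor, unless Hitting Set with input size $N$ and solution size $k$ is solvable in time $N^{o(k)}$.

## 1 Introduction

When a system violates its specification, the evidence is usually a single execution, returned by a model checker or recorded in a log. Such an execution can be long, and most of its steps have nothing to do with the failure. A developer therefore needs to know where a different decision would have helped.

One family of explanation techniques builds on actual causality and degrees of responsibility [4, 5]. Another treats states as the agents of a cooperative game. Mascle et al. [12] introduced this view for a system as a whole, and Baier et al. [2] adapted it to a given counterexample to a safety objective. The counterexample is *engraved* into the system: outside the coalition under consideration, its states can only take the transitions that they were seen to take.

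Baier, Klatt, Klüppelholz, Korn and Lehmann [1] extended this approach to reachability, Büchi and parity objectives. In their optimistic setting, responsibility values for reachability and the set of responsible states for Büchi objectives are computable in polynomial time. For parity objectives, they place the positivity problem in NP and leave its exact complexity open.

These results assume that the counterexample is a simple lasso, and related work on safety assumes it to be loop-free [3]. A simple counterexample exists whenever any counterexample does. However, backward responsibility is meant to explain the execution that actually occurred, and a reactive system may return to a state and leave it differently each time. Shortening such an execution changes the explanation (Example 3.3). This raises the question of which counterexamples can be analysed efficiently as they are.

**Contribution.** We use three measures: the *branching number* $r$ of the counterexample, the number $b$ of its *barriers* (states of odd colour at least 3) and the largest colour $d$. Simple lassos have $r=0$. Reachability and Büchi objectives have $b=0$ and $d=2$. All results concern optimistic responsibility.

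- First, we compute exact responsibility values in time $n^{O(d(r+b+1))}$ (Theorem 4.1).
- Secondly, we show that bounded branching is the limit for reachability and Büchi objectives. On every recursively enumerable, subdivision-closed class of counterexamples with unbounded $r$, positivity is W[2]-hard (Theorem 4.9). A single state that is revisited arbitrarily often already makes it NP-complete (Corollary 4.10).
- Thirdly, we match the exponent for parity objectives. For all $r$, $b$ and $d\ge3$, we embed Hitting Set with solution size $\lfloor d(r+b+1)/16\rfloor$ (Theorem 4.12). The construction also shows that positivity is NP-complete on simple lassos, even if all states of the lasso have colour 1 (Corollary 4.13).

**Related techniques.** Our algorithm obtains an unknown probability by subtracting all other cases from 1. This idea underlies Gilbert's recurrence for connected graphs [8] and the reliability algorithm of Provan and Ball [15], which is polynomial in the number of cuts. We alternate it with the usual recursion on colours for parity games [7, 18]. Khalil and Kimelfeld [11] classify Shapley values of path queries by the query, whereas we classify by the counterexample, in the spirit of Grohe's structural dichotomy [9]. Selecting a value with two oppositely ordered paths is a familiar device in parameterised reductions, see e.g. [14].

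## 2 Preliminaries

**Transition systems.** A *transition system* $\mathcal T=(S,\to,s_{init})$ has $n=|S|$ states, each with at least one successor. A *run* is an infinite path $\rho=\rho_0\rho_1\ldots$ from $s_{init}$. A *lasso* is a sequence $uv^\omega$, given by the finite words $u$ and $v$, in which states may repeat.

**Objectives.** Given a colouring $c\colon S\to\{1,\dots,d\}$ with $d\ge2$, a run fulfils the *parity objective* if the largest colour that it sees infinitely often is even. The *Büchi objective* $\square\lozenge F$ is the case in which $F$ has colour 2 and all other states have colour 1. The *reachability objective* $\lozenge F$ requires one visit to $F$.

**Graph games.** Every state belongs to Player Sat or Player Unsat, and its owner picks the next transition. Sat wins a play if it fulfils the objective. Parity games are positionally determined [7], so allowing strategies to use memory does not change the winner.

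**Shapley values.** Let $\gamma\colon2^S\to\{0,1\}$ be monotonic. For $s\notin C$, we call $(C,s)$ a *switching pair* if $\gamma(C)=0$ and $\gamma(C\cup\{s\})=1$. The *Shapley value* of $s$ is the sum of $|C|!\,(n-|C|-1)!/n!$ over its switching pairs. Since $\int_0^1p^i(1-p)^j\,dp=i!\,j!/(i+j+1)!$, it equals

$$\int_0^1\Pr[(C,s)\text{ is a switching pair}]\,dp, \tag{1}$$

where every state other than $s$ joins $C$ independently with probability $p$ [13].

**Hard problems.** *Hitting Set* asks whether at most $k$ elements of $\{1,\dots,m\}$ meet every set of a given family of non-empty sets. It is W[2]-complete with parameter $k$ [6]. We write $N$ for $m$ plus the total size of the sets. Counting the models of a 3-CNF formula is #P-complete [17], and deciding whether their number exceeds a given integer is PP-complete [16].

## 3 Responsibility for arbitrary lassos

Let $\rho$ be a lasso-shaped run of $\mathcal T$ that violates the objective. Let $R$ be the set of its states. For $v\in R$, let $E(v)=\{\rho_{i+1}\mid\rho_i=v\}$ be the set of *engraved successors* of $v$. The following is the definition of [1], applied without the restriction to simple lassos.

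**Definition 3.1 (Optimistic responsibility).** For $C\subseteq S$, the game $\mathcal G[C]$ gives Sat the states in $C\cup(S\setminus R)$ with all their transitions. Unsat controls each $v\in R\setminus C$ and must move to a state in $E(v)$. Coalition $C$ is *winning* if Sat wins $\mathcal G[C]$ from $s_{init}$. The *responsibility* $\mathit{Resp}(s)$ is the Shapley value of $s$ for the indicator function of the winning coalitions.

The *positivity problem* asks whether $\mathit{Resp}(s)>0$. The *threshold problem* asks whether $\mathit{Resp}(s)>\theta$ for a given rational $\theta$. The *computation problem* asks for $\mathit{Resp}(s)$.

A counterexample to $\lozenge F$ avoids $F$. Making $F$ absorbing therefore turns $\lozenge F$ into a Büchi objective with the same winning coalitions, and we treat reachability in this way.

**Definition 3.2 (Branching number and barriers).** The *branching number* of $\rho$ is
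$$r=r(\rho)=\sum_{v\in R}\bigl(|E(v)|-1\bigr).$$
A *barrier* is a state of $R$ whose colour is odd and at least 3. The number of barriers is denoted by $b$.

We call $\rho$ *simple* if $r=0$. This is the property that the proofs in [1] use. The wording of the definition in [1] also permits repetitions within the stem $u$, but Corollary 4.10 shows that these must be excluded.

**Example 3.3.** A server in its idle state $h$ can call one of two handlers, $x$ and $y$. Each handler can return to $h$ or move to the goal $f$. The run $(h\,x\,h\,y)^\omega$ violates $\lozenge\{f\}$ and has $r=1$. A coalition wins if and only if it contains at least two of $h,x,y$, so each has responsibility $1/3$. The simple lasso $(h\,x)^\omega$ instead gives $1/2$ to both $h$ and $x$. It exonerates $y$, although $y$ behaved exactly like $x$.

**Definition 3.4 (Subdivision).** A *subdivision* of a lasso is obtained by repeatedly applying the following operations: renaming states, putting a fresh state in front, and inserting one fresh state into every occurrence of a chosen transition.

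Subdivision preserves $r$. A class that is closed under subdivision restricts how a counterexample branches, but not how long its unbranched stretches are.

## 4 Complexity of the responsibility problems

Table 1 summarises the results of this section.

**Table 1.** Complexity of optimistic backward responsibility.

| Objective | Restriction | Positivity | Threshold | Computation |
|---|---|---|---|---|
| Reach., Büchi | $r$ bounded | in P | in P | polynomial |
| Reach., Büchi | none | NP-complete, W[2]-hard in $r$ | PP-complete | #P-hard |
| Parity | $r,b,d$ bounded | in P | in P | polynomial |
| Parity | $r=0$, $d=3$ | NP-complete, W[2]-hard in $b$ | PP-complete | #P-hard |
| Parity | $r=b=0$ | NP-complete, W[2]-hard in $d$ | PP-complete | #P-hard |

Membership in NP and PP holds without restrictions. The integer $n!\cdot\mathit{Resp}(s)$ counts the orderings of $S$ in which the states before $s$ form a switching pair with $s$. Deciding the winner of a parity game is in UP ∩ coUP [10], so this integer is a #P function. Testing it for positivity is in NP, and comparing it with a given number is in PP.

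### 4.1 Computing the responsibility value

**Theorem 4.1.** For parity objectives, all optimistic responsibility values can be computed in time $n^{O(d(r+b+1))}$. For reachability and Büchi objectives, the time is $n^{O(r+1)}$.

The proof rests on the fact that exponentially many coalitions produce only a few different winning regions. We compute the probability of each region for a random coalition.

First, we eliminate the states outside $R$, which have responsibility 0. A *move* is a triple $(v,i,v')$ with $v,v'\in R$ for which there is a path $v\,u_1\ldots u_l\,v'$, with $l\ge0$ and $u_1,\dots,u_l\notin R$, such that $i$ is the largest colour of $v,u_1,\dots,u_l$. If some infinite path from $v$ never returns to $R$ and fulfils the parity condition, we also add the move $(v,2,v)$. The *engraved moves* are $(v,c(v),v')$ for $v'\in E(v)$. All moves can be found in polynomial time.

Consider the game on $R$ in which Sat picks any move at $v\in C$, Unsat picks an engraved move at $v\notin C$, and the colours of the moves decide the play. It has the same winner as $\mathcal G[C]$. Indeed, a positional strategy of Sat in $\mathcal G[C]$ contracts to a choice of moves, with a winning path outside $R$ replaced by the added loop. Conversely, Sat can expand her moves into paths because she controls all states outside $R$.

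Call $v\in R$ *plain* if $|E(v)|=1$ and $v$ is not a barrier. Call $Y\subseteq R$ *closed* if it contains every plain state whose engraved successor is in $Y$.

**Lemma 4.2 (Number of closed sets).** There are at most $\tau=(n+1)^{2r+b+1}$ closed sets, and they can be listed in time $\tau\cdot n^{O(1)}$.

*Proof.* Consider $s_{init}$ and the engraved successors of the states that are not plain. There are at most $1+2r+b$ such states. From each, follow engraved transitions until a state that is not plain is reached or the next state would be a repetition. These paths cover $R$, as one sees by walking along $\rho$. A closed set meets each path in a prefix, so it suffices to try all combinations of prefixes. ∎

Next, we define subgames. Let $0\le j\le d$, let $A\subseteq B\subseteq R$ and let $X=(X_{j+1},\dots,X_d)$ be a tuple of subsets of $R$. The game $\mathcal G_j(A,B,X)$ is played on $B\setminus A$. A move $(v,i,v')$ has the following effect.

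- If $i>j$, the play ends, and Sat wins if and only if $v'\in X_i$.
- If $i\le j$, then Sat wins if $v'\in A$, Unsat wins if $v'\notin B$, and otherwise the play continues from $v'$.

Infinite plays are decided by the parity condition. The game depends on $C$ only through $C\cap(B\setminus A)$.

Let each $v\in R$ join $C$ independently with probability $p_v$. Let $W_j(A,B,X)$ be the probability that Sat wins from every state of $B\setminus A$, and let $L_j(A,B,X)$ be the probability that Unsat does. Both are 1 if $A=B$. We call $(A,B,X)$ *admissible* if all its sets are closed and $B\subseteq X_i$ for every even $i>j$.

**Lemma 4.3 (Recurrences).** Let $j\ge1$ and let $(A,B,X)$ be admissible.

(a) If $j$ is even, then $W_j(A,B,X)=W_{j-1}(A,B,(B,X))$.

(b) If $j$ is odd, then $L_j(A,B,X)=L_{j-1}(A,B,(A,X))$.

(c) We have
$$\sum_{Y\text{ closed},\ A\subseteq Y\subseteq B}W_j(A,Y,X)\,L_j(Y,B,X)=1,$$
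and the summand for $Y$ is the probability that Sat's winning region in $\mathcal G_j(A,B,X)$ is $Y\setminus A$.

All triples that occur in (a)–(c) are admissible.

*Proof.* Admissibility is immediate from the definition.

For (a), the game on the right differs from the game on the left in one respect: a move of colour $j$ into $B\setminus A$ ends the play with a win for Sat. A winning strategy of Sat on the left is therefore winning on the right. Conversely, suppose that Sat wins from every state on the right. On the left, she restarts her strategy after each such move. If there are finitely many restarts, she wins the remaining play. Otherwise, the largest colour seen infinitely often is $j$, which is even. The proof of (b) is the same with the players exchanged.

For (c), let $Y$ be any set with $A\subseteq Y\subseteq B$. We claim that Sat's winning region is $Y\setminus A$ if and only if Sat wins everywhere in $\mathcal G_j(A,Y,X)$ and Unsat wins everywhere in $\mathcal G_j(Y,B,X)$. A winning strategy in $\mathcal G_j(A,B,X)$ never lets the play continue in the opponent's winning region, which gives one direction. Conversely, a winning strategy of the respective player in the smaller game never permits a move of colour at most $j$ into the other part. It therefore also wins in $\mathcal G_j(A,B,X)$. The two conditions depend on disjoint sets of states, so their probabilities multiply.

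It remains to show that $Y$ is closed whenever $Y\setminus A$ is the winning region. Let $v$ be plain with engraved successor $v'\in Y$. As $B$ is closed, $v\in B$, and we may assume $v\notin A$. The move $(v,c(v),v')$ is either available to Sat or the only move of Unsat. If $c(v)\le j$, it wins for Sat because $v'\in Y$. If $c(v)>j\ge1$, then $c(v)$ is even because $v$ is not a barrier. The move then wins because $v'\in B\subseteq X_{c(v)}$. In both cases $v\in Y$. ∎

*Proof of Theorem 4.1.* We tabulate $W_j$ and $L_j$ on all admissible triples for $j=0,\dots,d$.

For $j=0$, every play ends after one move, so the winner from $v$ depends only on whether $v\in C$. Hence $W_0$ and $L_0$ are products of known probabilities.

For even $j\ge2$, Lemma 4.3(a) gives $W_j$. Isolating the summand $Y=A$ in (c) yields
$$L_j(A,B,X)=1-\sum_{Y\text{ closed},\ A\subsetneq Y\subseteq B}W_j(A,Y,X)\,L_j(Y,B,X),$$
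which we evaluate in order of increasing $|B\setminus A|$. For odd $j$, part (b) gives $L_j$, and isolating the summand $Y=B$ gives $W_j$ in the same way.

For $j=d$, the tuple $X$ is empty and $\mathcal G_d(\varnothing,R)$ is the whole game. By (c),
$$\Pr[C\text{ is winning}]=\sum_{Y\text{ closed},\ s_{init}\in Y}W_d(\varnothing,Y)\,L_d(Y,R). \tag{2}$$

To obtain $\mathit{Resp}(s)$, let $p_v$ be an indeterminate $p$ for all $v\ne s$. Evaluate (2) for $p_s=1$ and for $p_s=0$, and integrate the difference as in (1).

Each table entry is the probability of a set of coalitions. It is thus an integer polynomial of degree at most $n$ whose coefficients have absolute value at most $3^n$. There are $O(d\tau^{d+2})$ entries, and each requires $O(\tau)$ operations on polynomials. The total time is $d\,\tau^{d+3}n^{O(1)}$. ∎

**Example 4.4.** In the Büchi example of [1, Fig. 2], the closed sets are the prefixes of $s_0s_1s_2s_3$. The sum (2) has the non-zero terms $p_{s_0}p_{s_1}(1-p_{s_2})$ and $p_{s_2}$. Integration gives $1/6$, $1/6$ and $2/3$ for $s_0$, $s_1$ and $s_2$, as reported there.

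### 4.2 Encoding a selection problem

All lower bounds use one gadget. A *selection instance* has variables $x_1,\dots,x_k$ with values in $\{1,\dots,m\}$ and *clauses* $K_1,\dots,K_\ell$, where $k,\ell\ge1$. Each clause is a non-empty list of partial assignments, called *terms*. A *solution* is an assignment that extends at least one term of every clause. We need two kinds of instances.

- For Hitting Set, each set $H$ gives the clause with the terms $x_i=a$ for $i\le k$ and $a\in H$.
- For a 3-CNF formula, $m=2$ and the terms of a clause are the satisfying assignments of that clause's variables. We may assume that every variable occurs in a clause.

**Definition 4.5 (Gadget).** The gadget consists of a *target* $t$ and $2k+1$ disjoint paths, called *chains*:
$$P_0=s\,K_\ell\,K_{\ell-1}\cdots K_1,\qquad P_{2i-1}=z_{i,m}\cdots z_{i,1},\qquad P_{2i}=y_{i,1}\cdots y_{i,m}\qquad(1\le i\le k).$$
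In $P_0$, each clause is written out with one state per term. Let $q_j$ be the first state of $K_j$, and set $q_{\ell+1}=s$ and $y_{0,1}=t$. There are the following additional edges, called *jumps*:

1. from every term of $K_j$ to $q_{j+1}$;
2. from $s$ to $y_{k,1}$;
3. from $y_{i,a}$ to $z_{i,a}$, and from $z_{i,a}$ to $y_{i-1,1}$;
4. from every term that sets $x_i=a$ to $y_{i,a+1}$ (if $a<m$) and to $z_{i,a-1}$ (if $a>1$).

The graph $\Gamma[C]$ contains the edges of the chains and the jumps that start in $C$. Coalition $C$ *connects* if $t$ is reachable from $q_1$ in $\Gamma[C]$. A coalition $C$ with $s\notin C$ is *critical* if $C\cup\{s\}$ connects and $C$ does not.

Reaching $s$ requires a choice of terms, and continuing to $t$ requires a choice of values. Jumps of the fourth kind bypass $s$ whenever these choices disagree.

**Lemma 4.6 (Critical coalitions).** A coalition $C$ with $s\notin C$ is critical if and only if

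(i) $C$ contains a term of every clause,

(ii) for each $i$, both $\mathit{hi}_i=\max\{a\mid y_{i,a}\in C\}$ and $\mathit{lo}_i=\min\{a\mid z_{i,a}\in C\}$ exist, and $\mathit{lo}_i\le\mathit{hi}_i$, and

(iii) $\mathit{lo}_i=a=\mathit{hi}_i$ whenever a term in $C$ sets $x_i=a$.

*Proof.* The only edges from the suffix $K_j\cdots K_1$ to the earlier part of $P_0$ are the jumps from $K_j$, and no other chain leads back to $P_0$. So $s$ is reachable from $q_1$ exactly when (i) holds. Similarly, $t$ is reachable from $y_{k,1}$ exactly when (ii) holds. If $C$ is critical, a path from $q_1$ to $t$ in $\Gamma[C\cup\{s\}]$ uses the jump from $s$. Hence (i) and (ii) are necessary.

Now assume (i) and (ii). Then $C\cup\{s\}$ connects, and all of $P_0$ is reachable from $q_1$ in $\Gamma[C]$. The target is reachable from $y_{i,a}$ if and only if $a\le\mathit{hi}_i$, and from $z_{i,a}$ if and only if $a\ge\mathit{lo}_i$. Thus $C$ fails to connect exactly when every term in $C$ that sets $x_i=a$ satisfies $\mathit{hi}_i\le a\le\mathit{lo}_i$. Given (ii), this is (iii). ∎

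A responsibility instance *realises* the gadget if its states include those of the chains and there are disjoint sets $I$ and $O$ of further states with the following property: $(C,s)$ is a switching pair if and only if $C$ is critical, $I\subseteq C$ and $O\cap C=\varnothing$.

**Lemma 4.7.** In an instance that realises the gadget, $\mathit{Resp}(s)>0$ if and only if the selection instance has a solution. For a 3-CNF formula with $M$ models, $\mathit{Resp}(s)=\kappa M$, where $\kappa>0$ is computable in polynomial time from the formula, $|I|$ and $|O|$.

*Proof.* If $C$ is critical, then $x_i=\mathit{hi}_i$ is a solution by (i) and (iii). Conversely, given a solution $x$, the states $y_{i,x_i}$ and $z_{i,x_i}$ together with one satisfied term per clause form a critical coalition.

For a formula, each variable is set by all terms of some clause. A critical coalition therefore has $\mathit{lo}_i=\mathit{hi}_i=x_i$ for a unique model $x$. The critical coalitions belonging to $x$ are exactly those that

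- contain $y_{i,x_i}$, $z_{i,x_i}$ and the $\ell$ terms that agree with $x$, and
- omit all other terms, all $y_{i,a}$ with $a>x_i$ and all $z_{i,a}$ with $a<x_i$.

Let $T$ be the total number of terms. Together with $I$ and $O$, this prescribes $\alpha=2k+\ell+|I|$ members and $\beta=T-\ell+k(m-1)+|O|$ non-members, regardless of $x$. By (1), each model contributes $\kappa=\alpha!\,\beta!/(\alpha+\beta+1)!$. ∎

Any polynomial-time realisation of the gadget, with $I$ and $O$ given explicitly, thus makes positivity NP-hard, the threshold problem PP-hard and the computation problem #P-hard.

### 4.3 Lower bounds for reachability and Büchi objectives

We now place the gadget inside an arbitrary counterexample with enough branching. The counterexample itself passes through $s$, so a coalition might reach $s$ without choosing any terms. We prevent this by putting the target immediately before $s$.

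**Proposition 4.8.** Given a selection instance with $k$ variables and any lasso $\pi$ with $r(\pi)\ge2k+1$, one can construct in polynomial time an instance with a reachability objective that realises the gadget and whose counterexample is a subdivision of $\pi$. The same holds for Büchi objectives.

*Proof.* Call the states of $\pi$ *old*. For each old state, declare one of its outgoing transitions in $\pi$ to be the *default*. Exactly $r(\pi)$ transitions are not defaults. Choose $2k+1$ of them and let $O$ be the set of their source states.

Subdivide one chosen transition by the path $t\,P_0$ and the others by $P_1,\dots,P_{2k}$. Put a fresh initial state $\iota$ in front, and call the resulting lasso $\rho$. The system has one further state $f$, which is absorbing. Its remaining transitions are

- those of $\rho$ and the jumps of the gadget,
- $t\to f$ and $\iota\to q_1$, and
- $\iota\to v$ for every old state $v$.

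The objective is $\lozenge\{f\}$ or, equivalently, $\square\lozenge\{f\}$. We show that this realises the gadget with $I=\{\iota,t\}$ and $O$ as above.

Unsat has no choice in the chains, and leaving a chain at its end leads to an old state. This gives the following observation.

(∗) If $t\in C$ and Sat loses $\mathcal G[C]$ from every old state, then she wins from a chain state exactly when $t$ is reachable from it in $\Gamma[C]$.

Let $(C,s)$ be a switching pair. Then $t\in C$, since otherwise $f$ is unreachable. So Sat wins from $t$ in both $\mathcal G[C]$ and $\mathcal G[C\cup\{s\}]$. Every path into $P_0$ from a state outside $P_0\cup\{\iota\}$ passes through $t$. The games differ only at $s$, so every old state has the same winner in both.

It follows that $\iota\in C$, as otherwise the only successor of $\iota$ would be an old state. Sat loses $\mathcal G[C]$ from $\iota$, and therefore loses from every old state in both games. By (∗), $C$ is critical. By Lemma 4.6(ii) and (∗), Sat wins from the first state of each of $P_1,\dots,P_{2k}$. She also wins from $t$, so she would win from any state in $O\cap C$. These states are old, and hence $O\cap C=\varnothing$.

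Conversely, let $C$ be critical with $\iota,t\in C$ and $O\cap C=\varnothing$. Old states outside $O$ have only old successors, and Unsat can take the default transition in $O$. So Sat loses from every old state in both games. By (∗), she wins from $\iota$ exactly when the coalition connects. Hence $(C,s)$ is a switching pair. ∎

**Theorem 4.9 (Dichotomy).** Let $\mathcal K$ be a recursively enumerable class of lassos that is closed under subdivision. Consider optimistic responsibility for reachability objectives, or for Büchi objectives, on instances whose counterexample is in $\mathcal K$.

(a) If $r$ is bounded on $\mathcal K$, then the positivity, threshold and computation problems are solvable in polynomial time.

(b) Otherwise, positivity is W[2]-hard with parameter $r$. None of the three problems is then solvable in polynomial time, unless FPT = W[2].

*Proof.* Part (a) follows from Theorem 4.1. For (b), take a Hitting Set instance with parameter $k$ and enumerate $\mathcal K$ until a lasso $\pi$ with $r(\pi)\ge2k+1$ appears. Both $\pi$ and the time needed to find it depend only on $k$. Proposition 4.8 yields an instance whose counterexample is in $\mathcal K$ and has branching number $r(\pi)$. By Lemma 4.7, $s$ is responsible if and only if a hitting set of size at most $k$ exists. ∎

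**Corollary 4.10.** For reachability and Büchi objectives, optimistic positivity is NP-complete, the threshold problem is PP-complete and the computation problem is #P-hard. This holds for counterexamples $u\bot^\omega$, with $\bot$ not in $u$, under either of the following restrictions:

(a) only one state occurs more than once in $u$;

(b) every state occurs at most twice in $u$.

*Proof.* Let $r=2k+1$. Apply Proposition 4.8 to $h\,v_1\,h\,v_2\cdots h\,v_r\,h\,\bot^\omega$ for (a), and to $v_1v_1v_2v_2\cdots v_rv_r\bot^\omega$ for (b). Both lassos have branching number $r$. Each subdivided transition occurs once, so no inserted state is repeated. ∎

For Hitting Set, these instances have $r=2k+1$ and $O(kN)$ states. An algorithm with running time $n^{o(r)}$ would thus solve Hitting Set in time $N^{o(k)}$, up to a factor depending on $k$.

### 4.4 Lower bounds for parity objectives

So far, every chain has required its own branch of the counterexample. With more colours, several chains can share one stretch: running past the end of a chain will force a higher odd colour on the way back. This produces the product in the exponent of Theorem 4.1.

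**Proposition 4.11.** Given a selection instance with $k$ variables and positive integers $w\le2k$ and $D$ with $wD\ge2k$, one can construct in polynomial time an instance with a parity objective that realises the gadget. One can choose between

(a) $r=0$, $b=w-1$, $d\le2D+1$, and

(b) $r=w$, $b=0$, $d\le2D$.

*Proof.* For $j\ge1$, let the *level* of $P_j$ be $\lambda(j)=\lceil j/w\rceil\le D$. For $1\le i\le w$, form the *segment* $Q_i=P_i\,P_{i+w}\,P_{i+2w}\cdots$ by concatenation. In addition, put $P_0$ at the front of $Q_1$. An edge from the end of one chain to the start of the next is an *overflow*. Redirect the jumps that lead to $t$ to $q_1$.

All chain states have colour 1. Each jump is implemented by a fresh intermediate state, which will lie outside the counterexample. Its colour is

- $1$ for a jump within $P_0$,
- $2\lambda(j)$ for a jump from $P_0$ into $P_j$ with $j\ge1$, and
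- $2\lambda(j)-1$ for a jump out of $P_j$ with $j\ge1$.

Let $\Gamma'[C]$ consist of the segments and the jumps that start in $C$. Call a cycle *even* if its largest colour is even. We show that $\Gamma'[C]$ has an even cycle if and only if $C$ connects, and that it then has one through $q_1$.

A path from $q_1$ to $t$ in $\Gamma[C]$ contains exactly one jump from $P_0$ into another chain $P_j$. All later jumps leave chains of index at most $j$. In $\Gamma'[C]$, the path therefore becomes a cycle through $q_1$ whose largest colour is $2\lambda(j)$.

For the converse, observe that overflows increase the chain index. The index decreases only through jumps, and then by exactly one. We need the following claim.

*Claim.* Let $j\ge1$. Suppose that a path in $\Gamma'[C]$ starts in $v\in P_j$, first leaves $P_j$ by a jump and eventually reaches $P_0$. Then $t$ is reachable from $v$ in $\Gamma[C]$.

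We prove this by induction on $j$. Cut the path off when it first reaches $P_0$, and let $v''$ be its last state in $P_j$. After $v''$, it visits only chains of index below $j$, since descending from a higher index would lead through $P_j$ again. In particular, it leaves $v''$ by a jump. If $j=1$, this jump leads to $t$ in $\Gamma[C]$. If $j>1$, the remaining path cannot overflow from $P_{j-1}$, so the induction hypothesis applies to it. In both cases, $t$ is reachable in $\Gamma[C]$ through the jump from $v''$.

If $v''$ does not precede $v$ in $P_j$, we are done. Otherwise, let $v'\in C$ be the state at which the path first leaves $P_j$. It is reachable from $v$ along $P_j$ and lies after $v''$. By Definition 4.5, the jump from $v'$ ends at the same state as the jump from $v''$, or at an earlier state of the same chain. So $t$ is reachable from $v'$, which proves the claim.

Now take a cycle with largest colour $2\lambda$. It contains a jump from some $u\in P_0$ to some $v\in P_j$ with $\lambda(j)=\lambda$. The cycle visits no chain of a higher level, because it would have to leave such a chain by a jump of colour at least $2\lambda+1$. Hence it does not overflow from $P_j$, and by the claim $t$ is reachable from $v$ in $\Gamma[C]$. The cycle can enter $P_0$ only at $q_1$, so $u$ is reachable from $q_1$ within $P_0$. Thus $C$ connects.

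It remains to join the segments into a counterexample. Let $\bot$ be an absorbing state of colour 1.

For (a), take
$$\rho=Q_1\,g_1\,Q_2\,g_2\cdots g_{w-1}\,Q_w\,\bot^\omega,$$
where the $g_i$ are fresh states of colour $2D+1$. Unsat has no choices, and $q_1$ is reachable along $\rho$. An even cycle contains neither $\bot$ nor any $g_i$. Hence $C$ is winning if and only if it connects, and we set $I=O=\varnothing$.

For (b), take
$$\rho=\iota\,h\,Q_1\,h\,Q_2\cdots h\,Q_w\,h\,\bot^\omega,$$
where $\iota$ and $h$ have colour 1. Add the transitions $\iota\to q_1$ and $h\to f$ for a fresh absorbing state $f$ of colour 2. Every coalition containing $h$ is winning. If $h\notin C$, Unsat wins any play that visits $h$ by moving to $\bot$. In that case, $C$ is winning if and only if $\iota\in C$ and $C$ connects. We set $I=\{\iota\}$ and $O=\{h\}$. State $h$ has $w+1$ engraved successors, so $r=w$. ∎

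**Theorem 4.12 (Tightness of the exponent).** Let $r,b\ge0$, $d\ge3$ and $1\le k\le d(r+b+1)/16$. A Hitting Set instance of size $N$ with parameter $k$ can be transformed in polynomial time into an equivalent instance of optimistic positivity with $O(kN)$ states, branching number at most $r$, at most $b$ barriers and colours at most $d$.

*Proof.* Let $D=\lfloor(d-1)/2\rfloor\ge d/4$ and $w=\min\{2k,\max\{r,b+1\}\}$. Either $w=2k$, or $w\ge(r+b+1)/2$ and so $wD\ge d(r+b+1)/8$. In both cases $wD\ge2k$. Apply Proposition 4.11(a) if $b+1\ge r$, and Proposition 4.11(b) otherwise. The gadget has $O(kN)$ states, each with at most three jumps. Lemma 4.7 gives the equivalence. ∎

The degree of the polynomial in this reduction does not depend on $k,r,b,d$. Hence the exponent in Theorem 4.1 cannot be lowered to $o(d(r+b+1))$ along any unbounded sequence of bounds $(r,b,d)$ with $d\ge3$, unless the exponent of Hitting Set is $o(k)$ along the corresponding values of $k$.

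**Corollary 4.13.** For parity objectives and simple lassos, optimistic positivity is NP-complete, the threshold problem is PP-complete and the computation problem is #P-hard. This holds under either of the following restrictions:

(a) only the colours 1, 2 and 3 occur, in which case positivity is W[2]-hard with parameter $b$;

(b) every state of the counterexample has colour 1, in which case positivity is W[2]-hard with parameter $d$.

*Proof.* Apply Proposition 4.11(a) with $(w,D)=(2k,1)$ and $(w,D)=(1,2k)$, respectively, and then Lemma 4.7. ∎

**Remark 4.14.** In all these constructions, every state outside the counterexample has a single successor, so its owner is irrelevant. The lower bounds therefore also hold for the pessimistic responsibility of [1].

## 5 Conclusion

We have determined how far the polynomial-time results of [1] extend beyond simple lassos. For reachability and Büchi objectives, and assuming FPT ≠ W[2], a recursively enumerable, subdivision-closed class of counterexamples admits polynomial-time optimistic responsibility exactly when its branching number is bounded. For parity objectives, barriers and colours are two further, independent sources of hardness. The exponent $d(r+b+1)$ accounts for all three and is tight relative to Hitting Set.

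The algorithm is polynomial for bounded $r$, $b$ and $d$ even when most states are responsible. It thus complements the refinement algorithm of [1], which targets systems with few responsible states. We have not optimised the constant in its exponent or evaluated it experimentally. The dichotomy does not cover safety objectives: there, Sat can win by cycling among the old states, so the proof of Proposition 4.8 does not apply.
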